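# Conditional Limit Behaviour of Finitely Generated Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by inferences such as the long-run state of a system that has not yet failed, we study the upper expectation of $f(X_n)$ in a finite imprecise Markov chain, conditioned by regular extension on an event $X_n\in B$. We consider chains under complete independence or epistemic irrelevance whose separately specified credal sets are polytopes. For every such chain, we prove that these conditional upper expectations converge along each residue class modulo an explicit integer. No accessibility or positivity condition is needed. The proof rests on an asymptotic formula for the iterates of the upper transition operator on the functions $\mathbb I_B(f-c)$, which may change sign; the formula holds for all but finitely many $c$. We also show that the period can be exponential in the number of states, and that periodicity can fail if a single credal set is not a polytope or if the rows are not separately specified.

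## 1 INTRODUCTION

The limit theory of imprecise Markov chains is mostly concerned with the iterates $\overline{\mathrm T}^nf$ of an upper transition operator. On a finite state space these always approach a periodic orbit [Akian and Gaubert, 2003]. Hermans and De Cooman [2012] determined when they converge to a constant, and De Bock et al. [2025, 2026] when they converge at all. Such results give no information once we condition on an event whose probability tends to zero, such as the survival of a patient. Conditional limits of this kind were obtained by Crossman et al. [2009] and Crossman and Škulj [2010], for chains with one absorbing state whose other states form a single aperiodic communication class.

Our main result, Theorem 7, is a conditional limit theorem without any assumption on the accessibility structure. For every finitely generated upper transition operator, which includes every chain with interval-valued transition probabilities, and every non-empty set of states $B$, the upper expectation of $f(X_n)$ given $X_n\in B$ is asymptotically periodic. It converges if every state has a positive lower probability of staying in place. We derive this from Theorem 5, which gives the leading term of the iterates even when they vanish in the limit. The earlier growth theorems for such recursions that we know of require an initial function of constant sign [Sladký, 1980, Rothblum and Whittle, 1982, Zijm, 1984, Bondarenko, 2009], whereas conditioning leads to functions of mixed sign.

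Section 2 introduces the models and the conditional inferences. Section 3 discusses earlier work and determines the order of magnitude of lower probabilities. Section 4 states the main results, and closes with examples on the size of the period and the need for the assumptions.

The proofs are collected in the Supplementary Material that follows the references.

## 2 IMPRECISE MARKOV CHAINS

Let $\mathcal X$ be a state space with $d$ elements; a *class* is a non-empty subset of $\mathcal X$. We regard functions $h\in\mathbb R^{\mathcal X}$ as columns and mass functions $\mu$ as rows, so $\mu h$ is an expectation. The indicator of a set $B$ is $\mathbb I_B$, and that of a state $x$ is $\mathbb I_x$.

### 2.1 UPPER TRANSITION OPERATORS

For each state $x$ we are given a non-empty set $\mathcal Q^x$ of transition mass functions. The rows are *separately specified*: a choice in one of these sets does not restrict the choice in another. The upper and lower transition operators are
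$$\overline{\mathrm T}h(x):=\sup_{a\in\mathcal Q^x}ah\qquad\text{and}\qquad \underline{\mathrm T}h:=-\overline{\mathrm T}(-h).$$
We call $\overline{\mathrm T}$ *finitely generated* if all the sets $\mathcal Q^x$ can be taken to be finite, that is, if their closed convex hulls are polytopes. In that case we do take them to be finite.

Under complete independence the transition mass function may depend on time, and under epistemic irrelevance on the entire history. In both models, the upper expectation of $h(X_n)$ given $X_0=x$ is $\overline{\mathrm T}^nh(x)$ [De Cooman et al., 2009, Hermans and Škulj, 2014]. The corresponding credal set is
$$\mathcal M^x_n:=\{\mu \text{ a mass function}: \mu h\le\overline{\mathrm T}^nh(x)\text{ for all }h\in\mathbb R^{\mathcal X}\}.$$
Our results concern these two models. For limits of sets of homogeneous chains, see Sangalli et al. [2026].

**Example 1.** A patient is healthy, sick or dead, so $\mathcal X=\{\mathsf H,\mathsf S,\mathsf D\}$. Listing the masses in this order, let
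$$\mathcal Q^{\mathsf H}=\{(\tfrac12,\tfrac14,\tfrac14)\},\quad \mathcal Q^{\mathsf S}=\{(0,\tfrac14,\tfrac34),(0,\tfrac12,\tfrac12)\},\quad \mathcal Q^{\mathsf D}=\{(0,0,1)\}.$$
For every $f$, the iterates $\overline{\mathrm T}^nf$ converge to the constant $f(\mathsf D)$. This chain will be our running example.

### 2.2 CONDITIONING

We condition by regular extension [Walley, 1991, Appendix J], which applies Bayes' rule to every model for which this is possible.

**Definition 1.** For a class $B$, a state $x$ and a function $f$, let
$$\overline{\mathrm E}^x_n(f\mid B):=\sup\Big\{\frac{\mu(\mathbb I_Bf)}{\mu\mathbb I_B}:\mu\in\mathcal M^x_n,\ \mu\mathbb I_B>0\Big\}$$
if $\overline{\mathrm T}^n\mathbb I_B(x)>0$, and let $\overline{\mathrm E}^x_n(f\mid B):=\max_Bf$ otherwise. The *conditional credal set* is the closed convex set of mass functions on $B$ with this upper expectation.

Whenever $\overline{\mathrm T}^n\mathbb I_B(x)>0$, we have for all $c\in\mathbb R$ that
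$$\overline{\mathrm E}^x_n(f\mid B)>c\iff\overline{\mathrm T}^n\big(\mathbb I_B(f-c)\big)(x)>0.\tag{1}$$
The same equivalence holds if the supremum is taken over the processes in either of the two models, so Definition 1 agrees with both.

The accessibility relation introduced by De Bock et al. [2026] is an inference of this type. For $x,y$ in a class $A$, it requires that $\overline{\mathrm T}^n(\mathbb I_y-\alpha\mathbb I_{A^c})(x)>0$ for all $\alpha>0$. By (1), this says that $B=A^c\cup\{y\}$ has positive upper probability and that $\overline{\mathrm E}^x_n(\mathbb I_y\mid B)=1$. For the classes that they call filtering, they express this relation through paths in a graph, so it is eventually periodic in $n$. We ask what happens for arbitrary $f$ and $B$.

**Example 2.** Let $B=\{\mathsf H,\mathsf S\}$ and $f=\mathbb I_{\mathsf H}$. By induction,
$$\overline{\mathrm T}^n\big(\mathbb I_B(f-c)\big)(\mathsf H)=\begin{cases}(1-2c)2^{-n}+c4^{-n}&\text{if }c\ge0,\\ (1-c-cn/2)2^{-n}&\text{if }c<0.\end{cases}$$
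Hence the upper probability of being healthy given survival is $1/(2-2^{-n})$, which tends to $1/2$. Starting from $\mathsf S$ it is $0$. The conditional limit therefore depends on the initial state, although the unconditional one does not.

## 3 VANISHING PROBABILITIES

By (1), we need the eventual sign of iterates that may tend to zero. Their limit does not reveal this sign, so we have to find their leading term.

### 3.1 EARLIER RESULTS

For a precise chain, this is a problem in linear algebra. Conditioning on non-absorption gives the Yaglom limit, studied by Darroch and Seneta [1965] and, for reducible chains, by van Doorn and Pollett [2009] among others. The results of Crossman et al. [2009] and Crossman and Škulj [2010] are imprecise counterparts of the irreducible aperiodic case.

Reducible imprecise models have been studied in multiplicative dynamic programming. For a finite set of non-negative matrices with separately specified rows, the recursion $h_{n+1}=\max_MMh_n$ has polynomial-exponential growth when $h_0$ is positive [Sladký, 1980, Rothblum and Whittle, 1982, Zijm, 1984]. Bondarenko [2009] proved the analogue for the minimum, which amounts to a negative $h_0$.

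When $h_0$ changes sign, the optimal matrices try to preserve the positive part and to lose the negative part. The two parts can cancel, and they can decay at different rates in states that have access to each other. Convex monotone maps that need not be non-expansive were analysed by Akian et al. [2011]. Their results concern stable periodic orbits and convergence to them, whereas we need a separate normalisation for each state.

### 3.2 LOWER PROBABILITIES

The negative part of the iterates will be controlled by the lower probability of $B$. We first ask where this is positive, and let
$$B_n:=\{x\in\mathcal X:\underline{\mathrm T}^n\mathbb I_B(x)>0\}.$$
De Bock et al. [2026, Lemma 3] use these sets in a situation where they increase. In general they can cycle. We call a set of states *closed* if it cannot be left, and we call $\overline{\mathrm T}$ *lazy* if $\underline{\mathrm T}\mathbb I_x(x)>0$ for all $x$.

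**Lemma 2.** *The sequence $(B_n)$ is eventually periodic, with least eventual period $q\le\binom d{\lfloor d/2\rfloor}$. If $B^c$ is closed or $\overline{\mathrm T}$ is lazy, then $q=1$.*

A *scale* is either the zero sequence or a sequence $n^k\lambda^n$, with *rate* $\lambda>0$ and *degree* $k\in\mathbb Z_{\ge0}$. Scales are totally ordered by their growth. We write $x_n\asymp y_n$ if $x_n=O(y_n)$ and $y_n=O(x_n)$, where $O(0)$ means eventually zero.

**Lemma 3.** *Let $\overline{\mathrm T}$ be finitely generated. For every state $x$ and every residue class modulo $q$, there is a scale $\beta$ such that $\underline{\mathrm T}^n\mathbb I_B(x)\asymp\beta_n$ along this residue class.*

Given Lemma 2, this is essentially the result of Bondarenko [2009]. We include a short proof for completeness.

### 3.3 THE PERIOD

Besides the cycling of $(B_n)$, there is the familiar source of periodicity. The *cyclicity* of an irreducible non-negative matrix is the greatest common divisor of the lengths of the cycles in its graph. We do not count the $1\times1$ zero matrix as irreducible.

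**Definition 4.** Consider the transition matrices whose $x$-th row belongs to $\mathcal M^x_q$ for all $x$. Let $\ell$ be the least common multiple of the cyclicities of their irreducible principal submatrices, and let $p:=q\ell$.

A cyclicity is at most $d$, so $\ell$ divides $\operatorname{lcm}(1,\dots,d)$ and
$$p\le\binom d{\lfloor d/2\rfloor}\operatorname{lcm}(1,\dots,d)=e^{O(d)}.$$
If $\overline{\mathrm T}$ is lazy, as it is in the running example, then all these matrices have a positive diagonal and $p=1$.

## 4 A CONDITIONAL LIMIT THEOREM

### 4.1 FUNCTIONS OF MIXED SIGN

The iterates of a function that changes sign need not have a leading term of constant sign, even for a precise chain.

**Example 3.** On a cycle of three states, let the chain stay in place with probability $3/4$ and advance with probability $1/4$. Then
$$\overline{\mathrm T}^n(\mathbb I_x-\tfrac13)(x)=\tfrac23\big(\tfrac{\sqrt7}4\big)^n\cos n\theta,\qquad\text{where }\cos2\theta=\tfrac{11}{14}.$$
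Since $\theta/\pi$ is irrational, the sign changes infinitely often along every arithmetic progression.

This behaviour disappears when $1/3$ is replaced by any other constant. Our first theorem shows that it is exceptional for every finitely generated operator.

**Theorem 5.** *Let $\overline{\mathrm T}$ be finitely generated, let $B$ be a class and let $f\in\mathbb R^{\mathcal X}$. For all but finitely many $c\in\mathbb R$, the following holds. For every state $x$, along every residue class modulo $p$, the sequence $\overline{\mathrm T}^n(\mathbb I_B(f-c))(x)$ is either eventually zero or satisfies*
$$\overline{\mathrm T}^n\big(\mathbb I_B(f-c)\big)(x)=(\kappa+o(1))\,n^k\lambda^n$$
*for some $\kappa\ne0$, $k\in\mathbb Z_{\ge0}$ and $\lambda\in\,]0,1]$.*

The constants may depend on $c$, on $x$ and on the residue class. In Example 2, the degree drops from $1$ to $0$ at $c=0$, and $\kappa$ changes sign at $c=1/2$.

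The proof treats an interval of values of $c$ at once. The iterates are convex and non-increasing in $c$, and their slope is minus the probability of $B$ under an optimal model. On an interval where their order of magnitude does not change, this probability therefore cannot be of a larger order. Together with Lemma 3, this has two consequences. First, optimal transitions eventually never lead to a state of a larger order, which allows an induction over the orders. Second, transitions that increase the normalised lower probability of $B$ can be used only sparingly.

The limit is then determined by its values on certain critical classes. This last idea is familiar from Schweitzer and Federgruen [1977] and Akian and Gaubert [2003].

Theorem 5 also applies to the recursions of Section 3.1.

**Corollary 6.** *Let $\mathcal K$ be a finite set of non-negative $d\times d$ matrices with separately specified rows, and let $Gh:=\max_{M\in\mathcal K}Mh$. For every $h\in\mathbb R^d$ and all but finitely many $c\in\mathbb R$, the following holds. Along every residue class modulo $\operatorname{lcm}(1,\dots,d)$, every coordinate of $G^n(h-c)$ is eventually zero or of the form $(\kappa+o(1))n^k\lambda^n$, with $\kappa\neq0$, $k\in\mathbb Z_{\ge0}$ and $\lambda>0$.*

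### 4.2 STATING THE THEOREM

A finite set of thresholds $c$ does not matter in (1), so the conditional limit theorem has no exceptional cases.

**Theorem 7.** *Let $\overline{\mathrm T}$ be finitely generated, let $B$ be a class and let $p$ be as in Definition 4. Then*
$$\lim_{j\to\infty}\overline{\mathrm E}^x_{r+jp}(f\mid B)$$
*exists for all $x\in\mathcal X$, $f\in\mathbb R^{\mathcal X}$ and $r\in\{0,\dots,p-1\}$. Along the same residue classes, the conditional credal sets converge in the Hausdorff distance.*

Lower expectations follow by conjugacy. We single out two special cases, the first of which covers conditioning on non-absorption.

**Corollary 8.** *Let $\overline{\mathrm T}$ be finitely generated.*

(i) *If $B^c$ is closed, then $\overline{\mathrm E}^x_n(f\mid B)$ converges along every residue class modulo $\operatorname{lcm}(1,\dots,d)$, for all $x$ and $f$.*

(ii) *If $\overline{\mathrm T}$ is lazy, then $\overline{\mathrm E}^x_n(f\mid B)$ converges for all $B$, $x$ and $f$.*

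### 4.3 THE ROLE OF THE ASSUMPTIONS

The integer $p$ need not be the least period of a given sequence, but its exponential size cannot be avoided. This differs from the unconditional case, where every period is the order of a permutation of $d$ letters [Akian and Gaubert, 2003] and hence at most $e^{(1+o(1))\sqrt{d\ln d}}$.

**Example 4.** Let $d\ge5$, $m:=d-3$ and $N:=\binom m{\lfloor m/2\rfloor}$. Take a set $Z$ of $m$ states and some $z\in Z$. List the subsets of $Z$ of size $\lfloor m/2\rfloor$ as $Z_0,\dots,Z_{N-1}$, starting with those that contain $z$, and read the indices modulo $N$. For $x\in Z$, let $\mathcal Q^x$ consist of the uniform distributions on those $Z_i$ for which $x\in Z_{i+1}$.

There are three more states. The state $\mathsf D$ is absorbing. The state $\mathsf Y$ stays in place with probability $1/(2m)$ and otherwise moves to $\mathsf D$. The state $\mathsf O$ moves to $\mathsf Y$ or $z$ with equal probability. Let $B:=\{\mathsf Y\}\cup(Z\setminus Z_0)$.

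No $Z_i$ contains another. By induction, $\underline{\mathrm T}^n\mathbb I_B$ therefore vanishes on $Z_n$ and is at least $m^{-n}$ on $Z\setminus Z_n$. Hence
$$\overline{\mathrm E}^{\mathsf O}_{n+1}(\mathbb I_{\mathsf Y}\mid B)=\frac{(2m)^{-n}}{(2m)^{-n}+\underline{\mathrm T}^n\mathbb I_B(z)}$$
equals $1$ if $z\in Z_n$ and is at most $2^{-n}$ otherwise. Its least asymptotic period is $N=2^{d-O(\ln d)}$.

Next, the theorem needs separately specified rows.

**Example 5.** Let $\mathcal X=\{\mathsf O,\mathsf U,\mathsf V,\mathsf W,\mathsf D\}$ with $\mathsf D$ absorbing, and let $B:=\mathcal X\setminus\{\mathsf D\}$. From $\mathsf O$ the chain moves to $\mathsf U$, $\mathsf V$ or $\mathsf W$ with equal probability. Each of these three states either stays in place or moves to $\mathsf D$. At each time, their probabilities of staying are jointly either $(\frac23,\frac13,\frac16)$ or $(\frac19,\frac13,1)$, and the choice depends on time only.

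Start in $\mathsf O$, and use the first option in $i$ of the $n$ steps that follow the first one. The probability of $\mathsf V$ given $B$ is then $1/(1+\tau+\tau^{-1})$, with $\tau=6^i3^{-n}$. Its maximum over $i$ is a continuous, strictly decreasing function of the distance from $n\log_63$ to the integers. Since $\log_63$ is irrational, this maximum converges along no arithmetic progression.

Finally, the theorem needs finite generation. In the running example of De Bock et al. [2026], a parabolic credal set removes an oscillation from the unconditional iterates. A credal set inscribed in a parabola can put arbitrary oscillations into the conditional ones.

**Example 6.** Take $\mathcal X$ and $B$ as in Example 5, but fix the probabilities of staying in $\mathsf U,\mathsf V,\mathsf W$ at $(\frac12,\frac18,\frac1{32})$. Let $J\subseteq\mathbb N$ be arbitrary. Let $\mathcal Q^{\mathsf O}$ consist of the mass functions that give the masses $\frac13(\epsilon^2,\epsilon,1)$ to $\mathsf U,\mathsf V,\mathsf W$ and the rest to $\mathsf D$, for $\epsilon\in\{0\}\cup\{4^{-j}:j\in J\}$.

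Here $\overline{\mathrm T}^nf$ converges to $f(\mathsf D)$ for every $f$. For $\epsilon>0$, the probability of $\mathsf V$ given $B$ at time $n+1$ is $1/(1+\tau+\tau^{-1})$ with $\tau=4^n\epsilon$. For $\epsilon=0$ it is zero. Taking convex combinations does not increase the supremum of this ratio. Consequently,
$$\overline{\mathrm E}^{\mathsf O}_{n+1}(\mathbb I_{\mathsf V}\mid B)=\tfrac13\ \text{ if }n\in J,\qquad \overline{\mathrm E}^{\mathsf O}_{n+1}(\mathbb I_{\mathsf V}\mid B)\le\tfrac4{21}\ \text{ if }n\notin J.$$
One credal set that is not a polytope thus suffices to encode any set of times. We do not know whether asymptotic periodicity holds for semialgebraic credal sets.

---

# Supplementary Material

Appendix A deals with lower probabilities. Appendix B assigns a scale to every state, Appendix C proves Theorem 5, and Appendix D derives its consequences.

A non-negative row $a$ *charges* $y$ if $a(y)>0$. We write $a_K$ for the restriction of a row to a set $K$, and $M_K$ for the $K\times K$ block of a matrix. Functions are restricted as the context requires. The norm of a matrix is its largest absolute row sum. The letter $C$ denotes constants that do not depend on time.

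For finitely generated $\overline{\mathrm T}$, consider the products of $n$ matrices whose $y$-th rows belong to $\mathcal Q^y$ for all $y$. Let $\mathcal Q^x_n$ be the finite set of the $x$-th rows of these products. Then $\overline{\mathrm T}^nh(x)=\max_{a\in\mathcal Q^x_n}ah$.

## A PROOFS REGARDING LOWER PROBABILITIES

*Proof of Lemma 2.* For each $n$ there is some $\epsilon>0$ with $\epsilon\mathbb I_{B_n}\le\underline{\mathrm T}^n\mathbb I_B\le\mathbb I_{B_n}$. Hence $B_{n+1}=\{x:\underline{\mathrm T}\mathbb I_{B_n}(x)>0\}$. So $(B_n)$ is an orbit of a monotone map on the subsets of $\mathcal X$, and is eventually periodic.

If $B_n\subseteq B_{n+i}$ in the periodic part, then $B_n\subseteq B_{n+i}\subseteq\dots\subseteq B_{n+qi}=B_n$. The $q$ sets in the cycle therefore form an antichain, and Sperner's theorem gives the bound.

If $B^c$ is closed then $B_1\subseteq B_0$, and if $\overline{\mathrm T}$ is lazy then $B_1\supseteq B_0$. In both cases the sequence is monotone, so $q=1$. □

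*Proof of Lemma 3.* Take $n_0$ in the residue class and in the periodic part of $(B_n)$. Outside $B_{n_0}$ the zero scale works. Let $h_j>0$ be the restriction of $\underline{\mathrm T}^{n_0+jq}\mathbb I_B$ to $B_{n_0}$. Then $h_{j+1}=\min_{M\in\mathcal K}Mh_j$, where $\mathcal K$ consists of the matrices on $B_{n_0}$ whose $x$-th row is the restriction of an element of $\mathcal Q^x_q$. None of these rows is zero.

For a non-negative matrix $M$ without zero rows, it is classical that $M^j1(x)\asymp j^k\lambda^j$ for some $k$, where $\lambda>0$ is the largest spectral radius of a communication class accessible from $x$; see Friedland and Schneider [1980]. Let $\sigma(x)$ be the least of these scales over $M\in\mathcal K$. Then $h_j(x)=O(\sigma_j(x))$. We prove the reverse bound by downward induction on the rate $\lambda$ of $\sigma(x)$.

Let $G$ be the set of states where $\sigma$ has rate at most $\lambda$. Enumerate $\mathcal K$, and take at each $x\in G$ the row of the first matrix that has rate at most $\lambda$ at $x$. These rows charge only $G$. They form a block triangular matrix whose diagonal blocks have spectral radius at most $\lambda$. So there is at least one matrix on $G$ that consists of available rows charging only $G$ and has spectral radius at most $\lambda$.

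For $t>\lambda$, choose such a matrix $M$ to minimise the sum of the entries of $R_t:=(tI-M)^{-1}1$. If $t$ is close enough to $\lambda$, then
$$1+aR_t\ge tR_t(x)\tag{2}$$
for every available row $a$ at $x\in G$ that charges only $G$. Indeed, inserting a row that violates (2) gives a matrix $M'$ with $1+M'R_t\le tR_t$. Its spectral radius is less than $t$, and hence at most $\lambda$, because there are only finitely many matrices. Moreover $(tI-M')^{-1}1\le R_t$, strictly at $x$, which contradicts minimality.

Fix an $M$ that is a minimiser for a sequence $t\downarrow\lambda$. Expand the rational function $R_t$ as $\sum_{i\ge0}v_i(t-\lambda)^{-i-1}+O(1)$, where the sum is finite, and put
$$\zeta_j:=\sum_{i\ge0}\binom ji\lambda^{j-i}v_i .$$
Let $e_i:=av_i-\lambda v_i(x)-v_{i+1}(x)$. By (2), either all $e_i$ vanish or the last non-zero one is positive. Hence $a\zeta_j-\zeta_{j+1}(x)=\sum_i\binom ji\lambda^{j-i}e_i\ge0$ for large $j$.

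If instead $a$ charges a state outside $G$, the induction hypothesis gives $ah_j\ge|\zeta_{j+1}(x)|$ for large $j$. Take $j_0$ large and $\epsilon\in\,]0,1]$ with $h_{j_0}\ge\epsilon\zeta_{j_0}$ on $G$. It follows that $h_j\ge\epsilon\zeta_j$ on $G$ for all $j\ge j_0$.

Finally, suppose $\sigma(x)=j^k\lambda^j$. Then $R_t(x)=\sum_jt^{-j-1}M^j1(x)$ has a pole at $\lambda$ of order at least $k+1$, with a positive leading coefficient. So $\zeta_j(x)$ is eventually at least a positive multiple of $j^k\lambda^j$. □

## B EXTRA RESULTS REGARDING SCALES

In Appendices B and C, we fix a finitely generated $\overline{\mathrm T}$, a class $B$, a function $f$ and a residue $r$. We measure time in units of $p$ steps. For $t\in\frac1\ell\mathbb Z_{\ge0}$, let
$$u_t=u_t^c:=\overline{\mathrm T}^{r+tp}\big(\mathbb I_B(f-c)\big)\qquad\text{and}\qquad b_t:=\underline{\mathrm T}^{r+tp}\mathbb I_B .$$
The indices $n$, $i$ and $j$ are always integers. By Lemma 3, every state $x$ has a scale $\beta(x)$ such that $b_t(x)\asymp\beta_t(x)$ along all these $t$.

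Let $\mathcal A^x:=\mathcal Q^x_p$. For each $c$, choose matrices $A_n$ with $x$-th row in $\mathcal A^x$ such that $u_{n+1}=A_nu_n$. Also choose $A_*$ with $x$-th row in $\mathcal Q^x_r$ such that $u_0=A_*(\mathbb I_B(f-c))$. The probability of $B$ under these optimal choices is
$$m_n=m_n^c:=A_{n-1}\cdots A_0A_*\mathbb I_B,$$
so $m_{n+1}=A_nm_n$. The $x$-th row of the matrix product belongs to $\mathcal M^x_{r+np}$. With $C_0:=\max_B|f-c|$, we therefore have, for all $c'\in\mathbb R$,
$$u_t\ge-C_0b_t,\qquad b_n\le m_n,\qquad|u_n|\le C_0m_n,\qquad u^{c'}_n\ge u^c_n+(c-c')m^c_n.\tag{3}$$

We measure the size of the iterates by $s_n^c:=(u^c_n)^++b_n$, which is non-increasing in $c$. By (3), for $c'<c$,
$$|u^c_n|\le Cs^c_n,\qquad s^c_n\le Cm^c_n,\qquad m_n^c\le Cs_n^{c'}.\tag{4}$$

Let $\Lambda$ be the finite set that consists of $1$, the rates of the scales $\beta(x)$, and the non-zero spectral radii of all principal submatrices of matrices with $x$-th row in $\mathcal A^x$. Let $\Gamma$ consist of the zero scale and all scales with rate in $\Lambda$. This set is countable and well-ordered.

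Let $\gamma^c(x)$ be the least $\gamma\in\Gamma$ with $s_n^c(x)=O(\gamma_n)$; it exists because $s^c_n$ is bounded. We call $x$ *degenerate* at $c$ if this scale is non-zero and $s^c_n(x)=o(\gamma^c_n(x))$.

Group together the values of $c$ that give the same scales and the same degenerate states. Since $s_n^c$ is monotone in $c$, this partitions $\mathbb R$ into countably many intervals, some of which may be points. We call their non-empty interiors *stable intervals*.

Fix a stable interval $I$, and write $\gamma(x)$ for the scale of $x$ on it. By (4), for every $c\in I$, both $u_n(x)$ and $m_n(x)$ are $O(\gamma_n(x))$, and they are $o(\gamma_n(x))$ if $x$ is degenerate. Also $\beta(x)\le\gamma(x)$, strictly if $x$ is degenerate.

For a row $a$, let $\beta(a)$ be the largest $\beta(y)$ among the states that it charges, so $ab_n\asymp\beta_n(a)$. We call $a\in\mathcal A^x$ *admissible* at $x$ if $\beta(a)\le\gamma(x)$, where strict inequality is required if $x$ is degenerate.

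**Lemma 9.** *Let $c\in I$.*

(i) *For large $n$, all rows of $A_n$ are admissible.*

(ii) *If an admissible row at $x$ charges $y$, then $\gamma(y)\le\gamma(x)$. If moreover $x$ is degenerate and $\gamma(y)=\gamma(x)$, then $y$ is degenerate.*

*Proof.* If $a$ is the $x$-th row of $A_n$, then $m_{n+1}(x)=am_n\ge ab_n$. By the bounds on $m_n(x)$, this can hold for infinitely many $n$ only if $a$ is admissible. This proves (i).

For any $a\in\mathcal A^x$, we have $au_n\le u_{n+1}(x)$ and $u_n^-\le C_0b_n$. Hence
$$a(y)s_n(y)\le as_n\le u_{n+1}(x)+(1+C_0)ab_n .$$
For admissible $a$, the right-hand side is $O(\gamma_n(x))$, and it is $o(\gamma_n(x))$ if $x$ is degenerate. This proves (ii). □

We also need a form of Farkas' lemma. A *flow* on a set of states $K$ is a family of numbers $\theta(x,a)\ge0$, for $x\in K$ and $a$ admissible at $x$, such that
$$\sum_{x,a}\theta(x,a)a_K=\pi_\theta,\qquad\text{where }\pi_\theta(x):=\sum_a\theta(x,a).$$

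**Lemma 10.** *Suppose that the numbers $g(x,a)$ satisfy $\sum\theta(x,a)g(x,a)\le0$ for every flow on $K$. Then there is some $\psi\in\mathbb R^K$ such that $a_K\psi+g(x,a)\le\psi(x)$ for all $x\in K$ and all $a$ admissible at $x$.*

*Proof.* The flows are exactly the non-negative combinations of these inequalities that eliminate $\psi$, so Farkas' lemma applies. □

## C PROOF FOR THEOREM 5

The main step is the following statement.

**Proposition 11.** *On a stable interval $I$, no state is degenerate. For every $x$ with $\gamma(x)\ne0$, the limit*
$$\varphi_x(c):=\lim_{n\to\infty}u_n^c(x)/\gamma_n(x)$$
*exists for all $c\in I$ and is strictly decreasing in $c$.*

For any given state, the last claim follows from the first two. Indeed, for $c'<c$, (3) and (4) give
$$\varphi_x(c')-\varphi_x(c)\ge(c-c')\limsup_n m_n^c(x)/\gamma_n(x)>0.$$

We prove the first two claims by induction on the scale. Fix a scale $\gamma=n^k\lambda^n$ that occurs among the $\gamma(x)$. Call $y$ a *lower* state if $\gamma(y)<\gamma$, and assume the proposition for all lower states.

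**Normalisation.** We divide $u_t$, $b_t$, $m_t$, $s_t$ and all scales by $\lambda^t$, and the rows in $\mathcal A^x$ by $\lambda$, without changing the notation. Thus $\gamma=n^k$. A *short row* at $x$ is an element of $\lambda^{-1/\ell}\mathcal M^x_q$. The short rows at $x$ form a convex set, and each of them satisfies
$$u_{t+1/\ell}(x)\ge au_t\qquad\text{and}\qquad b_{t+1/\ell}(x)\le ab_t.\tag{5}$$
Every $a\in\mathcal A^x$ is the $x$-th row of a product of $\ell$ matrices of short rows.

**Contribution of the lower states.** If $k\ge1$, let $\delta:=n^{k-1}$. If $k=0$, let $\delta$ be the largest scale below $\gamma$ among $0$, the $\beta(y)$ and the $\gamma(y)$; it is then zero or has rate less than $1$. In both cases $\delta\in\Gamma$ and $\delta<\gamma$. For a row $a$, put
$$g_a^c(n):=\sum_{y\text{ lower}}a(y)u^c_n(y)=O(\delta_n).$$

Suppose that $k\ge1$. By the induction hypothesis, $g_a^c(n)/n^{k-1}$ has a limit $\bar g_a^c$. Put $e_n:=n^{k-2}$ if $k\ge2$ and $e_n:=n^{-2}$ if $k=1$, so that $\sum_{j\le n}e_j=O(n^{k-1})$. There are two possibilities:

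- if $a$ charges a state of scale $n^{k-1}$, then $\bar g_a^c$ is strictly decreasing in $c$;
- otherwise, $\bar g_a^c=0$ and $g^c_a(n)=O(e_n)$.

Now let $K$ be a set of states of scale $\gamma$ whose admissible rows charge only $K$ and lower states. By Lemma 9(i), for $x\in K$ and large $n$,
$$u_{n+1}(x)=\max_{a\text{ admissible}}\big(a_Ku_n+g^c_a(n)\big).\tag{6}$$
For a flow $\theta$ on $K$, this gives $\pi_\theta u_{n+1}\ge\pi_\theta u_n+\sum\theta(x,a)g_a^c(n)$. If $k\ge1$, summing over $n$ yields
$$\sum_{x,a}\theta(x,a)\,\bar g^c_a\le k\liminf_{n\to\infty}\pi_\theta u^c_n/n^k.\tag{7}$$

### C.1 NON-DEGENERACY

**Lemma 12.** *No state of scale $\gamma$ is degenerate.*

*Proof.* Assume towards contradiction that some are. On the set of these states, draw an edge from $x$ to $y$ if an admissible row at $x$ charges $y$. Let $K$ be a strongly connected component without outgoing edges. By Lemma 9, (6) holds on $K$. Since $\beta(x)<\gamma$ on $K$, we also have $b_n=O(\delta_n)$ and $u_n\ge-O(\delta_n)$ there.

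Apply Brouwer's theorem to the map $h\mapsto h+\max_aa_Kh$, normalised to act on the simplex. This gives a non-zero $\omega\ge0$ and some $\rho\ge0$ with
$$\max_{a\text{ admissible at }x}a_K\omega=\rho\,\omega(x)\qquad\text{for all }x\in K.$$
If $\omega(x)=0$, then $\omega$ vanishes at every successor of $x$. So $\omega>0$, by strong connectivity. A matrix $M$ of maximising rows then has spectral radius $\rho$, and hence $\rho^n\in\Gamma$.

We will find some $x\in K$ for which $u_n(x)^+$ is bounded by a multiple of a scale in $\Gamma$ below $\gamma$. This contradicts the minimality of $\gamma(x)$.

*Case 1: $\rho>1$, or $\rho=1$ and $k=0$.* Let $\pi\ge0$ be a non-zero row with $\pi M=\rho\pi$. For large $n$, $\pi u_{n+1}\ge\rho\,\pi u_n-C\delta_n$. By degeneracy, $\rho^{-n}\pi u_n\to0$. Since $\delta$ is zero or has rate less than $\rho$, it follows that
$$\pi u_n\le C\sum_{j\ge n}\rho^{n-j-1}\delta_j=O(\delta_n).$$
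Together with the lower bound on $u_n$, this gives $u_n(x)=O(\delta_n)$ whenever $\pi(x)>0$.

*Case 2: $\rho<1$ and $k=0$.* By (6), the numbers $\alpha_n:=\max_Ku_n^+/\omega$ eventually satisfy $\alpha_{n+1}\le\rho\alpha_n+C\delta_n$. Hence $\alpha_n=O(n\max\{\rho^n,\delta_n\})$. This scale belongs to $\Gamma$ and is below $\gamma$.

*Case 3: $\rho\le1$ and $k\ge1$.* Take $c'<c$ in $I$. By degeneracy, the right-hand side of (7) vanishes at $c'$. Lemma 10 therefore gives $\psi$ with $a_K\psi+\bar g^{c'}_a\le\psi(x)$ for all admissible rows.

In both of the possibilities listed before (6), we have $g_a^c(n)\le n^{k-1}\bar g_a^{c'}+Ce_n$ for large $n$. Also $(n+1)^{k-1}-n^{k-1}=O(e_n)$. By (6), the numbers
$$\alpha_n:=\max_K\,(u_n^c-n^{k-1}\psi)^+/\omega$$
thus eventually satisfy $\alpha_{n+1}\le\alpha_n+Ce_n$. Hence $(u_n^c)^+=O(n^{k-1})$ on $K$. □

### C.2 CONVERGENCE

Fix $c\in I$ and drop it from the notation. Let $Y$ be the set of all states of scale $\gamma$, and let $w_n$ be the restriction of $u_n/n^k$ to $Y$. The sequence $(w_n)$ is bounded, and (6) holds with $K=Y$, as does (7) if $k\ge1$. We must show that $(w_n)$ converges.

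Define
$$\xi(x):=\limsup_{t\to\infty}b_t(x)/t^k,$$
where $t$ runs through $\frac1\ell\mathbb Z_{\ge0}$. This is zero if $\beta(x)<\gamma$, positive and finite if $\beta(x)=\gamma$, and infinite if $\beta(x)>\gamma$. So $F:=\{x:\xi(x)<\infty\}$ contains $Y$, and $\xi$ vanishes on the lower states.

By (5), and with $0\cdot\infty=0$, every short row at $x$ satisfies $a\xi\ge\xi(x)$. Hence so does every $a\in\mathcal A^x$. We call an admissible row at $x\in Y$ *neutral* if $a\xi=\xi(x)$. A *neutral matrix* is a matrix on $Y$ whose $x$-th row, for each $x$, is either zero or the restriction of a neutral row at $x$.

On $F$, put $\tilde u_t:=u_t+(C_0+1)t^k\xi$. By (3) and Lemma 12,
$$\liminf_t\tilde u_t/t^k\ge\xi\ge0\ \text{ on }F,\qquad 0<\limsup_n\tilde u_n/n^k<\infty\ \text{ on }Y.\tag{8}$$
We call a non-negative matrix $N$ on $F$ a *minorant* if $\tilde u_{n+1}\ge N\tilde u_n-o(n^k)$. Matrices on subsets of $F$ are extended by zeros. A neutral row at $x$ satisfies $\tilde u_{n+1}(x)\ge a\tilde u_n$, so by (8) every neutral matrix is a minorant.

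**Lemma 13.** *The $Y\times Y$ blocks of all products of minorants are uniformly bounded.*

*Proof.* Let $P$ be a product of $j$ minorants. By the first part of (8),
$$\tilde u_{n+j}(x)\ge P(x,y)\,\tilde u_n(y)-o(n^k)\qquad\text{for all }x,y\in F.\tag{9}$$
For $x,y\in Y$, divide by $n^k$ and take upper limits. The second part of (8) then bounds $P(x,y)$ independently of $P$. □

We call $E\subseteq Y$ *critical* if there is a primitive matrix $N^E$ on $E$, with spectral radius $1$, such that
$$u_{n+1}\ge N^Eu_n-O(\delta_n)\quad\text{on }E.\tag{10}$$
For each critical class we fix such a matrix and a row $\pi^E>0$ with $\pi^EN^E=\pi^E$. Let $U$ be the set of states in $Y$ that belong to no critical class. The next lemma is where the choice of $\ell$ is used.

**Lemma 14.** *There is some $\vartheta<1$ such that every product of the $U\times U$ blocks of $j$ neutral matrices has norm at most $C\vartheta^j$.*

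*Proof.* We first show that each such block has spectral radius less than $1$. Suppose not. Then there are a neutral matrix $N$ and a set $R\subseteq U$ such that $N_R$ is irreducible with spectral radius at least $1$.

*Step 1: splitting into short rows.* For $z\in R$, write the neutral row used at $z$ as the $z$-th row of a product $P_1^z\cdots P^z_\ell$ of matrices of short rows. Let $\nu_i^z$ be the $z$-th row of $P^z_1\cdots P^z_i$. The numbers $\nu^z_i\xi$ are non-decreasing in $i$, and equal $\xi(z)$ for both $i=0$ and $i=\ell$. Therefore
$$(P^z_{i+1}\xi)(y)=\xi(y)<\infty\qquad\text{whenever }0\le i<\ell\text{ and }\nu_i^z(y)>0.\tag{11}$$

Define a matrix $H$ on the triples $(z,y,i)$ that occur in (11). For $i<\ell-1$, it gives weight $P^z_{i+1}(y,y')$ to the transition to $(z,y',i+1)$. For $i=\ell-1$ and $y'\in R$, it gives weight $P^z_\ell(y,y')$ to the transition to $(y',y',0)$. All other weights are zero.

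On the triples $(z,z,0)$, the matrix $H^\ell$ coincides with $N_R$. These triples therefore lie in a single communication class $W$ of $H$, and $H_W$ has spectral radius at least $1$. Let $\varpi>0$ be its left Perron vector, so $\varpi H_W\ge\varpi$.

*Step 2: averaging.* Let $G\subseteq F$ be the set of middle entries of the triples in $W$; it contains $R$. For $y\in G$, let $\pi(y)$ be the total $\varpi$-weight of the triples $(z,y,i)\in W$. Let $P(y,\cdot)$ be the $\varpi$-weighted average of the corresponding rows $P^z_{i+1}(y,\cdot)$. This is a short row at $y$, and $P\xi=\xi$ on $G$ by (11).

The matrix $P_G$ is irreducible and satisfies $\pi P_G\ge\pi$, so its spectral radius is at least $1$. By Definition 4, its cyclicity divides $\ell$. Hence $(P_G)^\ell$ is a direct sum of primitive matrices with a common spectral radius.

*Step 3: finding a critical class.* By (5) and (8), $(P_G)^\ell$ is a minorant. Fix $x\in R$. By Lemma 13, the entries $(P_G)^{j\ell}(x,x)$ are bounded, so the spectral radius of $P_G$ is exactly $1$.

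Multiply the equality $P\xi=\xi$ on $G$ by the left Perron vector of $P_G$. This shows that $\xi(y)=0$ for every $y\notin G$ that is charged by a row of $P$. For these states, $u_t(y)\ge-C_0b_t(y)\ge-O(\delta_t)$. So (5) gives $u_{t+1/\ell}\ge P_Gu_t-O(\delta_t)$ on $G$.

Iterating this $\ell$ times, we obtain (10) for the primitive block of $(P_G)^\ell$ whose index set $E$ contains $x$. It remains to check that $E\subseteq Y$. Let $y\in E$, and apply (9) to a positive power of this block. The pair $(x,y)$ shows that $\gamma(y)\le\gamma$. The pair $(y,x)$ shows that $\limsup_n\tilde u_n(y)/n^k>0$, so $y$ is not lower. Thus $E$ is critical, which contradicts $x\in U$.

*Step 4: a uniform bound.* Among the finitely many blocks $N_U$, choose one that maximises the sum of the entries of $\omega:=(I-N_U)^{-1}1$. If some permitted row $a$ at $x$ had $1+a_U\omega>\omega(x)$, inserting it would increase this sum. So every neutral matrix $N'$ satisfies $N'_U\omega\le\omega-1\le\vartheta\omega$, for some fixed $\vartheta<1$. Since $\omega\ge1$, the lemma follows. □

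We now transfer these bounds to the optimal matrices. For $j\le n$, let
$$\Phi_{n,j}:=(A_{n-1})_Y\cdots(A_j)_Y\qquad\text{and}\qquad\Phi^U_{n,j}:=(A_{n-1})_U\cdots(A_j)_U.$$

**Lemma 15.** *For all large $j$ and all $n\ge j$, $\|\Phi_{n,j}\|\le C(n/j)^k$. For all large $n$, $\sum_{n/2\le j\le n}\|\Phi^U_{n,j}\|\le C$.*

*Proof.* For large $i$, the rows of $A_i$ are admissible. Write $(A_i)_Y=N_i+D_i$, where $N_i$ contains the neutral rows and $D_i$ the others. Let $\chi_i$ be the indicator of the states in $Y$ whose row is not neutral. There are finitely many rows, so there is some $\eta>0$ with $(A_i)_Y\xi\ge\xi+\eta\chi_i$.

On $Y$, we have $j^k\xi\le Cb_j\le Cm_j$ for large $j$, by Lemma 3 and (3). Telescoping therefore gives
$$\eta\sum_{i=j}^{n-1}\Phi_{n,i+1}\chi_i\le\Phi_{n,j}\xi\le Cj^{-k}\Phi_{n,j}m_j\le Cj^{-k}m_n\le C(n/j)^k .$$
Since $D_i1\le C\chi_i$, it follows that
$$\sum_{i=j}^{n-1}\|\Phi_{n,i+1}D_i\|\le C(n/j)^k.\tag{12}$$

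Splitting the product at its rightmost non-neutral factor gives
$$\Phi_{n,j}=N_{n-1}\cdots N_j+\sum_{i=j}^{n-1}\Phi_{n,i+1}D_iN_{i-1}\cdots N_j .$$
The first claim now follows from Lemma 13 and (12). The same identity for the $U\times U$ blocks, together with Lemma 14, yields
$$\|\Phi^U_{n,j}\|\le C\vartheta^{n-j}+C\sum_{i=j}^{n-1}\|\Phi_{n,i+1}D_i\|\,\vartheta^{i-j}.$$
Summing over $n/2\le j\le n$ and using (12) proves the second claim. □

A sequence $(z_t)_{t\in\mathbb Z}$ in $\mathbb R^Y$ is a *limit orbit* if, along some sequence $n_i\to\infty$, we have $w_{n_i+t}\to z_t$ for all $t$. By diagonal arguments, every sequence of times that tends to infinity has a subsequence that yields a limit orbit, and the set of limit orbits is closed under pointwise limits. This set is also uniformly bounded and closed under shifts.

Let $Sh(x):=\max_aa_Yh$, with the maximum over the admissible rows at $x\in Y$. By (6), every limit orbit satisfies $z_{t+1}=Sz_t$. By (10), it satisfies $z_{t+1}\ge N^Ez_t$ on every critical class $E$, so $\pi^Ez_t$ is non-decreasing in $t$. We call a limit orbit *flat* if $\pi^Ez_t$ is constant in $t$ for every critical $E$.

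**Lemma 16.** *Two flat limit orbits with the same constants $\pi^Ez_0$ coincide. In particular, a flat limit orbit is constant, and its value is a fixed point of $S$.*

*Proof.* Let $z$ and $z'$ be two such orbits. Since $\pi^E>0$, flatness forces $z_{t+1}=N^Ez_t$ on $E$. Thus $z_t=(N^E)^jz_{t-j}$ on $E$ for all $j$. As $j\to\infty$, the matrices $(N^E)^j$ converge to a matrix whose rows are multiples of $\pi^E$. So $z_t$ is determined on $E$ by the constant $\pi^Ez_0$. The same applies to $z'$, and hence $z_t-z_t'$ vanishes outside $U$.

Let $(n_i)$ be a sequence that yields $z$. After passing to a subsequence, $(A_{n_i+t})_Y$ is eventually equal to some matrix $M_t$, for each $t$. Then $z_{t+1}=M_tz_t$ and $z'_{t+1}\ge M_tz_t'$. On $U$, this gives
$$z_0-z_0'\le(M_{-1})_U\cdots(M_{-j})_U\,(z_{-j}-z'_{-j}).$$
By Lemma 15, the norms of these products are summable over $j$, so they tend to zero. Hence $z_0\le z_0'$. By symmetry and shifting, $z=z'$. The last claim follows by comparing a flat limit orbit with its shift. □

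**Lemma 17.** *Let $n_i\to\infty$. After passing to a subsequence, there are times $j_i$ with $j_i/n_i\to1$ such that $w_{j_i}$ converges to a fixed point $z$ of $S$, and $\pi^Ez\le\lim_i\pi^Ew_{n_i}$ for every critical $E$.*

*Proof.* Pass to a subsequence that yields a limit orbit $(z_t)$. Each sequence $\pi^Ez_t$ is monotone and bounded, so it converges as $t\to-\infty$. Choose $l_i\to\infty$ such that the shifted orbits $(z_{t-l_i})_t$ converge pointwise. Their limit is a flat limit orbit. By Lemma 16, its value is a fixed point $z$, and $\pi^Ez\le\pi^Ez_0$.

Now thin out $(n_i)$ until $l_i/n_i\to0$ and $w_{n_i-l_i}-z_{-l_i}\to0$, and put $j_i:=n_i-l_i$. □

*Proof of Proposition 11.* By Lemma 12, it remains to show that $(w_n)$ converges. It suffices to show that $\pi^Ew_n$ converges for every critical $E$. Indeed, all limit orbits are then flat with the same constants, so they coincide by Lemma 16.

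If $k=0$, then $\delta$ is summable. By (10), the bounded sequence $\pi^Ew_n$ is non-decreasing up to summable errors, so it converges.

Let $k\ge1$ and fix $E$. By Lemma 17, $(w_n)$ has a limit point $v=Sv$ with $\pi^Ev\le\liminf_n\pi^Ew_n$. We will show that every limit point of $(w_n)$ is at most $v$. This gives $\limsup_n\pi^Ew_n\le\pi^Ev$, as required.

Since $v$ is a limit point, (7) implies that $\sum\theta(x,a)(\bar g_a-kv(x))\le0$ for every flow on $Y$. By Lemma 10, there is some $\psi\in\mathbb R^Y$ with
$$a_Y\psi+\bar g_a\le\psi(x)+kv(x)\tag{13}$$
for all $x\in Y$ and all $a$ admissible at $x$.

Suppose that $w_{n_i}\to w$, and fix $\tau>1$. Apply Lemma 17 to the times $\lfloor n_i/\tau\rfloor$. Along a subsequence, we obtain times $j_i$ with $n_i/j_i\to\tau$ and $w_{j_i}\to z=Sz$. For $n\ge j_i$, define
$$\Psi_n:=(n^k-j_i^k)\,v+j_i^k\,z+n^{k-1}\psi .$$
Every admissible row $a$ at $x$ satisfies $a_Yv\le v(x)$ and $a_Yz\le z(x)$. Together with (13), this gives
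$$a_Y\Psi_n+g_a(n)\le\Psi_n(x)+kn^{k-1}v(x)+o(n^{k-1})=\Psi_{n+1}(x)+o(n^{k-1}),$$
with error terms that do not depend on $i$. Applying this to the rows of $A_n$, we find on $Y$ that
$$u_{n+1}-\Psi_{n+1}\le(A_n)_Y(u_n-\Psi_n)+o(n^{k-1}).$$

We also have $u_{j_i}-\Psi_{j_i}=o(j_i^k)$. By Lemma 15, the matrices $\Phi_{n_i,j}$ with $j_i\le j\le n_i$ are uniformly bounded. Iterating from $j_i$ to $n_i$ therefore gives $u_{n_i}\le\Psi_{n_i}+o(n_i^k)$ on $Y$. Dividing by $n_i^k$, we obtain
$$w\le v+\tau^{-k}(z-v).$$
As a limit point of $(w_n)$, $z$ is bounded independently of $\tau$. Letting $\tau\to\infty$ gives $w\le v$, which completes the induction. □

### C.3 THE EXCEPTIONAL SET

*Proof of Theorem 5.* We first bound the degrees that occur on a stable interval. Suppose that $\gamma=n^k\lambda^n$ is the scale of some state, that $k\ge1$, and that $\gamma$ is not one of the $\beta(y)$. We claim that $n^{k-1}\lambda^n$ is then also the scale of some state.

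Use the normalisation and notation of Appendix C.2. Here $\xi=0$ on $F$, so every admissible row at a state in $Y$ is neutral. By Lemma 13, the matrices $\Phi_{n,j}$ are uniformly bounded for large $j$. If no state had scale $n^{k-1}$, then $g_a(n)=O(e_n)$ for every row $a$. Iterating $u_{n+1}=A_nu_n$ would give $u_n=O(n^{k-1})$ on $Y$. Since also $b_n=O(n^{k-1})$ on $Y$, this contradicts the definition of $\gamma$, and the claim follows.

There are only $d$ states, so every degree on a stable interval is at most $d$ plus the largest degree of the $\beta(y)$, where the zero scale counts as having degree $0$. Only finitely many assignments of scales are thus possible, and no state is degenerate. Hence there are finitely many stable intervals. Their union has a countable complement, which is a finite union of intervals and must therefore be finite.

Now let $c$ belong to a stable interval. If $\gamma(x)=0$, then $u_n(x)$ is eventually zero. Otherwise, Proposition 11 gives $u_n(x)=(\varphi_x(c)+o(1))\gamma_n(x)$, and $\varphi_x$ vanishes for at most one $c$ in the interval. Excluding these zeros, for all states and all residues $r$, removes finitely many further values of $c$.

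Returning to the original time variable replaces the rate by its $p$-th root and multiplies the leading coefficient by a positive constant. The rate is at most $1$ because the iterates are bounded. □

## D PROOFS FOR THE REMAINING RESULTS

*Proof of Corollary 6.* Divide the matrices by a common constant so that all row sums are at most $1$, and send the missing mass to a new absorbing state. Let $B$ be the set of the original states. Then $q=1$ by Lemma 2. An irreducible principal submatrix either lies within $B$ or consists of the absorbing state alone, so $\ell$ divides $\operatorname{lcm}(1,\dots,d)$. On $B$, the iterates in Theorem 5 are the rescaled iterates of $G$. □

*Proof of Theorem 7.* Fix $x$ and a residue class modulo $p$. Apply Theorem 5 to the zero function and a non-exceptional $c<0$. This shows that, along the residue class, $\overline{\mathrm T}^n\mathbb I_B(x)$ is eventually zero or eventually positive. In the first case, $\overline{\mathrm E}^x_n(f\mid B)$ is eventually equal to $\max_Bf$.

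In the second case, suppose that the bounded sequence $\overline{\mathrm E}^x_n(f\mid B)$ does not converge along the residue class. Choose a non-exceptional $c$ strictly between its lower and upper limits. By (1), $\overline{\mathrm T}^n(\mathbb I_B(f-c))(x)$ is positive infinitely often and non-positive infinitely often. This contradicts Theorem 5.

The conditional credal sets are compact convex subsets of a simplex, and we have just shown that their support functions converge pointwise. These functions have a common Lipschitz constant, so they converge uniformly on the unit ball. This is equivalent to convergence in the Hausdorff distance. □

*Proof of Corollary 8.* In case (i), $q=1$ by Lemma 2, so $p=\ell$ divides $\operatorname{lcm}(1,\dots,d)$. In case (ii), $p=1$ for every $B$, as noted after Definition 4. Both claims follow from Theorem 7. □
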